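# Agnostic Multivariate Density Estimation via Greedy Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured distributions are often learned by approximating them with piecewise polynomial densities. On the line, this gives estimators that are robust, fast and sample optimal. In higher dimensions, comparable algorithms are known for axis-parallel histograms, while general partitions have required exponential search. We show that the partition does not have to be found at all. In every fixed dimension, we learn densities that are polynomial on $k$ arbitrary disjoint polytopes in polynomial time, with total variation error $2\,\mathrm{opt}+O(\sqrt{k\log n/n})$. The same algorithm learns log-concave densities on $\mathbb R^d$ with error $2\,\mathrm{opt}+O_d((\log n/n)^{2/(d+4)})$ in time $O_d(n^7)$. In both results the factor $2$ is optimal, and the rate is minimax up to logarithmic factors. To our knowledge, no polynomial-time estimator was known to attain the log-concave rate in general dimension, even for a correctly specified model.

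## 1 Introduction

Many families of distributions are well approximated by densities made of a few simple pieces. Examples include histograms, shape-constrained densities, and densities that are smooth away from a boundary. In more than one dimension the pieces must adapt in orientation as well as size. Near the edge of a convex support, for instance, they need to be thin and aligned with that edge.

Robust estimators for such families are of two kinds. Minimum distance estimators [13, 26] allow arbitrary pieces and use few samples, but they search over exponentially many partitions. Dynamic programming and greedy splitting or merging [1, 10, 15] are fast, but they rely on intervals or on recursive axis-parallel splits.

To be precise, let $\mathcal F$ be a class of densities on $\mathbb R^d$, and suppose we observe i.i.d. samples from an arbitrary distribution $P$. We want a density $\hat q$ with

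$$\mathrm{TV}(\hat q,P)\le c\cdot\mathrm{opt}_{\mathcal F}+\epsilon,\qquad \mathrm{opt}_{\mathcal F}:=\inf_{g\in\mathcal F}\mathrm{TV}(g,P). \tag{1}$$

Suppose first that $\mathcal F$ consists of piecewise polynomials of fixed degree with $k$ pieces. For $d=1$, there are efficient algorithms that use $O(k/\epsilon^2)$ samples [1]. For $d\ge2$, the algorithm of [15] handles constant pieces on axis-parallel boxes, using $(k/\epsilon^2)\log^{O(d)}(k/\epsilon)$ samples. We know of no corresponding result for general simplices.

The same obstacle arises when $\mathcal F$ is the class of log-concave densities. Diakonikolas, Kane and Stewart [14] gave an inefficient estimator with $\tilde O_d(\epsilon^{-(d+5)/2})$ samples, and asked for the optimal sample size and for an efficient algorithm. The optimal sample size is now known to be $\tilde\Theta_d(\epsilon^{-(d+4)/2})$ [21]. The maximum likelihood estimator is computable in polynomial time [3], but it is not robust, and its Hellinger guarantees [20, 21] yield only $\tilde O_d(\epsilon^{-(d+1)})$ samples in total variation for $d\ge3$. As far as we know, it has remained open whether the optimal sample size can be achieved in polynomial time.

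We resolve both problems with one algorithm. It achieves (1) with $c=2$, which is the best possible constant.

| Class $\mathcal F$ | Samples $n$ | Time |
|---|---|---|
| Degree $r$ on $k$ disjoint polytopes with $m$ facets | $O_{d,m,r}(k\log(k/\epsilon)/\epsilon^2)$ | $n^{O_{d,m,r}(1)}$ |
| Constant on $k$ disjoint boxes | $O(kd\log(kd/\epsilon)/\epsilon^2)$ | $n^{O(d)}$ |
| Log-concave | $O_d(\epsilon^{-(d+4)/2}\log(1/\epsilon))$ | $O_d(n^7)$ |

The idea is to replace projection onto $\mathcal F$ by a covering problem. We list polynomially many candidate pieces, which overlap freely. We then seek one density that covers *every* candidate almost as well as $P$ does. Coverage is additive over disjoint pieces, so this density competes with all partitions at once. We find it by alternating a greedy allocation of mass with a multiplicative update of weights on the candidates.

The method also extends to targets whose own pieces overlap arbitrarily, such as the uniform distribution on a union of $k$ simplices.

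### 1.1 Related Work

The univariate theory is due to [10, 1]. That $c\ge2$ is necessary for histograms was shown in [11], and [19] approaches this factor for univariate piecewise polynomials. For boxes, the algorithm of [15] runs in nearly linear time and so is faster than ours. We improve its sample size and approximation factor, and remove the restriction to constant pieces on boxes. Recursive partitions are also used with likelihood and squared losses [25, 12]. For convex regression, Kur and Putterman [22] attain the minimax rate up to logarithms in time $n^{O(d)}$, using tests on simplices.

Bousquet, Kane and Moran [7] obtained the factor $2$ for finite classes by seeking a density that is nearly as close to each hypothesis as $P$ is. The sample size for $M$ hypotheses was reduced to $\tilde O(\log M/\epsilon^2)$ in [6]. Applied directly, these methods would have to enumerate all partitions. We impose their requirement on individual pieces, with an error that shrinks with the mass of the piece.

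Our weight update is Prod [9] with one step size per expert [18]. Choosing a forecast against which the weighted experts cannot gain is the principle behind approachability [4] and defensive forecasting [24]. Adding up guarantees over disjoint regions is familiar from the specialists framework [17]. On the geometric side, we use a version of the halfspace container argument of [8], and the simplicial approximation of level sets from [2].

## 2 Density Estimation by Covering Pieces

Let $f$ be the density of the absolutely continuous part of $P$. For nonnegative integrable functions $u,v$, write $|u|=\int u$, and define their *overlap*

$$\mathrm{ov}(u,v)=\int\min(u,v).$$

Overlap is monotone, concave and subadditive in each argument. It is additive over functions with disjoint supports. For probability densities $g$ and $q$,

$$\mathrm{TV}(g,P)=1-\mathrm{ov}(g,f),\qquad \mathrm{TV}(g,q)=1-\mathrm{ov}(g,q). \tag{2}$$

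Inequalities between densities and disjointness of supports are understood up to Lebesgue null sets. Running times count operations on real numbers.

**Definition 2.1 (Dictionary).** Fix $N\ge1$ disjoint subsets of $\mathbb R^d$ of known, finite, positive volume, called *atoms*. A dictionary $\mathcal H$ is a set of $M$ nonnegative functions, called *pieces*, each of which is constant on every atom and zero outside the atoms.

Our error bounds do not depend on $N$. A smooth piece can therefore be represented by a very fine step function at no statistical cost.

Algorithm 1 keeps a weight for each piece. In each round it forms a density $q_t$, together with a test $\phi_{t,h}$ that marks where $q_t$ falls short of $h$. The weight of $h$ grows if samples land in that region more often than $q_t$ predicts.

> **Algorithm 1: Iterative covering**
>
> **Input:** samples $X_1,\dots,X_n$, dictionary $\mathcal H$, step sizes $\eta_h\in(0,1/4]$.
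>
> 1. Set $w_{1,h}=1$ for all $h\in\mathcal H$.
> 2. For $t=1,\dots,n$:
>    - Run Algorithm 2 with $v_h=\eta_hw_{t,h}$ to obtain $q_t$ and $(\phi_{t,h})_{h\in\mathcal H}$.
>    - Set $w_{t+1,h}=w_{t,h}\big(1+\eta_h\big(\phi_{t,h}(X_t)-\int\phi_{t,h}\,q_t\big)\big)$.
> 3. Output $\hat q=\frac1n\sum_{t=1}^n q_t$.

### 2.1 Greedy Allocation for General $\mathcal H$

The inner step maximizes the weighted coverage $\sum_h v_h\,\mathrm{ov}(h,q)$ over probability densities $q$. This objective has diminishing returns on each atom, so mass can be allocated greedily.

> **Algorithm 2: Greedy allocation**
>
> **Input:** weights $v_h>0$.
>
> 1. On each atom $Q$, the values $h|_Q$ cut $(0,\infty)$ into *layers*. A layer $(s,s']$ has capacity $(s'-s)\,\mathrm{vol}(Q)$ and gain $\sum_{h:\,h|_Q\ge s'}v_h$. The top layer has infinite capacity and gain $0$.
> 2. Pour one unit of mass into the layers in order of decreasing gain. Let $q$ be the resulting density, and let $\lambda$ be the gain of the last layer that receives mass.
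> 3. On each atom $Q$, set $\phi_h=1$ if $h>q$, $\phi_h=0$ if $h<q$, and $\phi_h=\theta_Q$ if $h=q$. If $q|_Q=0$, take $\theta_Q=0$. Otherwise choose $\theta_Q\in[0,1]$ so that $\sum_hv_h\phi_h=\lambda$ on $Q$. Outside the atoms, set $\phi_h=0$.

**Lemma 2.2.** *Algorithm 2 is well defined and runs in time $O(MN\log(2MN))$. Its output satisfies:*

1. *$\sum_hv_h\phi_h(x)\le\sum_hv_h\int\phi_hq$ for every $x\in\mathbb R^d$;*
2. *$\mathrm{ov}(h,u)-\mathrm{ov}(h,q)\le\int\phi_h(u-q)$ for every $h\in\mathcal H$ and every integrable $u\ge0$;*
3. *$\int\phi_hq\le|h|$ for every $h\in\mathcal H$.*

The proof is in Appendix A. Part 1 says that no sample can increase the total weight. Part 2 says that a piece which $q$ covers less well than $f$ gains weight in expectation. Together they prevent any piece from staying poorly covered.

## 3 Statistical and Computational Guarantees

We first give a bound for an arbitrary dictionary, and then construct dictionaries for our two classes. For $\beta\in(0,1/2]$, put

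$$L=\ln(M^2/\beta),\qquad \eta_h=\min\Big\{\frac14,\ \frac12\sqrt{\frac{L}{n|h|}}\Big\}, \tag{3}$$

with $\eta_h=1/4$ if $|h|=0$.

**Theorem 3.1.** *Run Algorithm 1 with the step sizes (3). With probability at least $1-\beta$,*

$$\mathrm{ov}(h,\hat q)\ge \mathrm{ov}(h,f)-8\sqrt{|h|L/n}\qquad\text{for all }h\in\mathcal H. \tag{4}$$

*On this event, let $g$ be any probability density, and let $h_1,\dots,h_k\in\mathcal H$ have disjoint supports and satisfy $\sum_jh_j\le g$. Then*

$$\mathrm{TV}(\hat q,P)\le2\,\mathrm{TV}(g,P)+\mathrm{ov}\Big(g-\sum_jh_j,\ f\Big)+8\sqrt{\frac Ln}\,\sum_j\sqrt{|h_j|}. \tag{5}$$

*The last term is at most $8\sqrt{kL/n}$. The running time is $O(nMN\log(2MN))$.*

The proof, in Appendix B, combines Lemma 2.2 with a supermartingale built from the reciprocals of the weights.

#### Remarks

The algorithm is not given $k$, and its running time does not depend on $k$. It nevertheless competes with as many as $M^k$ combinations of pieces.

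If the pieces are themselves probability densities and $k=1$, then (5) gives factor-$2$ hypothesis selection from $O(\log(M/\beta)/\epsilon^2)$ samples, without the additional logarithmic factors of [6]. For large $k$, the essential point is the factor $\sqrt{|h|}$ in (4). Without it the sample size would be quadratic in $k$.

### 3.1 Piecewise Polynomial Guarantees

Let $\mathcal P_{k,m,r}$ be the class of probability densities $\sum_{j\le k}p_j\mathbf 1_{C_j}$ on $\mathbb R^d$, where:

- the $C_j$ are bounded convex polytopes with at most $m$ facets and disjoint nonempty interiors;
- each $p_j$ is a polynomial of degree at most $r$ that is nonnegative on $C_j$.

There are no restrictions on the positions, sizes or aspect ratios of the cells, or on the height of the density.

**Theorem 3.2.** *For all $d,m,r$ there are a constant $K$ and an algorithm with the following property. Given $2n$ samples from any $P$, where $n\ge2$, it runs in time $n^K$, and with probability at least $1-2\beta$ its output satisfies*

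$$\mathrm{TV}(\hat q,P)\le\min_{k\ge1}\Big\{2\,\mathrm{opt}_{\mathcal P_{k,m,r}}+K\sqrt{\frac{k\log(n/\beta)}n}\Big\}.$$

*For constant pieces on axis-parallel boxes, the second term can be replaced by $O\big(\sqrt{k(d\log n+\log(1/\beta))/n}\big)$ and the running time by $n^{O(d)}$, with absolute implied constants.*

Half of the sample is used to build the dictionary, through the following lemma.

**Lemma 3.3.** *From $n\ge2$ samples one can construct, in time $n^{O_{d,m,r}(1)}$, a dictionary for which the following holds with probability at least $1-\beta$. Let $C$ be any bounded convex polytope with at most $m$ facets. Let $p$ be any polynomial of degree at most $r$ with $p\ge0$ on $C$ and $\int_Cp\le1$. Then some $h\in\mathcal H$ satisfies*

$$h\le p\mathbf 1_C,\qquad \mathrm{ov}(p\mathbf 1_C-h,\ f)\le\gamma,\qquad\text{where }\gamma=O_{d,m,r}\Big(\frac{\log(n/\beta)}n\Big).$$

*For boxes and $r=0$, the time, $M$ and $N$ are $n^{O(d)}$, and $\gamma=O((d\log n+\log(1/\beta))/n)$.*

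Both results are proved in Appendix C.

#### Remarks

The class contains all distributions that are constant on $k$ fixed cells. Error $\Omega(\min\{1,\sqrt{k/n}\})$ is therefore unavoidable for $k\ge2$, even when $\mathrm{opt}=0$. The sample size in Theorem 3.2 is within a single logarithm of this bound in every fixed dimension.

### 3.2 Log-Concave Guarantees

Let $\mathcal L_d$ be the class of all log-concave densities on $\mathbb R^d$.

**Theorem 3.4.** *For every $d$ there is an algorithm that takes $2n$ samples from any $P$, where $n\ge2$, runs in time $O_d(n^7)$, and with probability at least $1-1/n$ returns a density satisfying*

$$\mathrm{TV}(\hat q,P)\le2\,\mathrm{opt}_{\mathcal L_d}+O_d\Big(\Big(\frac{\log n}n\Big)^{2/(d+4)}\Big).$$

See Appendix D for the proof.

#### Remarks

The rate is minimax up to logarithmic factors [21]. Nothing is assumed about the support, smoothness or covariance of the target.

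The exponent of the running time does not depend on $d$. This needs a smaller dictionary than that of Lemma 3.3, since a general simplex has about $d^2$ parameters. We interpolate the gauge function of the epigraph of $-\log g$ on a fixed grid in $\mathbb R^{d+1}$. The resulting cells are thin and tilted where necessary, but each has only $O(d)$ parameters.

### 3.3 Optimality of the Factor 2

For univariate histograms, the following lower bound is due to [11]. Appendix E gives a short proof in the same spirit that also covers log-concave densities.

**Theorem 3.5.** *Let $\mathcal F$ be $\mathcal L_d$, or the class of densities that are constant on two disjoint boxes. Suppose a sequence of estimators satisfies $\mathbb E\,\mathrm{TV}(\hat q_n,P)\le c\cdot\mathrm{opt}_{\mathcal F}+\epsilon_n$ for all $P$, where $c\ge0$ and $\epsilon_n\to0$. Then $c\ge2$.*

## 4 Extension to Overlapping Pieces

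We now let the pieces of the target overlap, and consider probability densities of the form

$$g=\max_{j\le k}\ p_j\mathbf 1_{C_j}. \tag{6}$$

Here $p_j$ and $C_j$ are as in Section 3.1, but the cells need not be disjoint. Cutting such a target into disjoint cells is wasteful: already in the plane, a union of $k$ rectangles can require order $k^2$ of them. Under additive contamination, Algorithm 1 avoids this cost.

**Theorem 4.1.** *Let $g$ be as in (6), and let $P=(1-\alpha)g+\alpha P'$ for an arbitrary distribution $P'$. Build the dictionary of Lemma 3.3, and run Algorithm 1 on $n$ further samples with the common step size $\eta=\min\{1/4,\sqrt{kL/n}\}$. With probability at least $1-2\beta$,*

$$\mathrm{TV}(\hat q,g)\le\alpha+O_{d,m,r}\Big(\sqrt{\frac{k\log(n/\beta)}n}\Big).$$

The proof is in Appendix F.

#### Remarks

The bound does not depend on how many cells contain a given point, and the algorithm does not need to know $\alpha$. The noise model is weaker than (1), because the contamination cannot remove mass selectively from $g$.

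## 5 Conclusions and Discussion

We have shown that piecewise polynomial densities on arbitrary polytopal partitions, and log-concave densities, can be learned agnostically in polynomial time in every fixed dimension. The approximation factor is optimal and the sample size is nearly so.

The estimator is improper. It is an explicit step density that can be evaluated and sampled efficiently, but it need not belong to the target class. We leave open whether the remaining logarithm can be removed, and whether these guarantees can be achieved in nearly linear time.

## A Proof of Lemma 2.2

Within an atom, gains strictly decrease with height, so the layers fill from the bottom. On an atom $Q$, the sum $\sum_{h>q}v_h$ is the gain of the lowest layer that is not full, and is therefore at most $\lambda$. If $q|_Q>0$, then $\sum_{h\ge q}v_h$ is the gain of the highest nonempty layer, and is therefore at least $\lambda$. Hence $\theta_Q$ exists. There are at most $(M+1)N$ layers, and sorting dominates the running time.

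By construction, $\sum_hv_h\phi_h\le\lambda$ everywhere, with equality wherever $q>0$. Thus $\sum_hv_h\int\phi_hq=\lambda$, which proves part 1.

For part 2, we claim that pointwise

$$\min(h,u)-\min(h,q)\le\phi_h\,(u-q).$$

If $h>q$, the left side is at most $u-q$. If $h<q$, it is at most $0$. If $h=q$, it equals $\min(0,u-q)$, which is at most $\theta(u-q)$ for every $\theta\in[0,1]$. Integrating proves part 2.

Finally, $\phi_h>0$ only where $q\le h$. So $\phi_hq\le h$, which proves part 3. ∎

## B Proof of Theorem 3.1

For a piece $h$, write $a_{t,h}=\int\phi_{t,h}\,dP$ and $b_{t,h}=\int\phi_{t,h}\,q_t$. We work on the event of Lemma B.1 below.

Fix $h$. If $|h|<4L/n$, then $\mathrm{ov}(h,f)\le|h|\le2\sqrt{|h|L/n}$, and (4) is immediate.

Otherwise $\eta_h=\frac12\sqrt{L/(n|h|)}\le\frac14$. Rearranging (7) and using $b_{t,h}\le|h|$ gives

$$(1-2\eta_h)\sum_t(a_{t,h}-b_{t,h})\le4\eta_hn|h|+L/\eta_h.$$

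We now use concavity of overlap, Lemma 2.2(2), and $\int\phi_{t,h}f\le a_{t,h}$:

$$\mathrm{ov}(h,f)-\mathrm{ov}(h,\hat q)\le\frac1n\sum_t(a_{t,h}-b_{t,h})\le8\eta_h|h|+\frac{2L}{n\eta_h}=8\sqrt{\frac{|h|L}n}.$$

This proves (4).

For (5), let $u=\sum_jh_j$ and $\xi=8\sqrt{L/n}\sum_j\sqrt{|h_j|}$. Then

$$\mathrm{ov}(g,\hat q)\ \ge\ \sum_j\mathrm{ov}(h_j,\hat q)\ \ge\ \mathrm{ov}(u,f)-\xi\ \ge\ \mathrm{ov}(g,f)-\mathrm{ov}(g-u,f)-\xi.$$

The first step uses $u\le g$ and disjointness, the second uses (4) and disjointness, and the third uses subadditivity. By (2),

$$\mathrm{TV}(\hat q,g)\le\mathrm{TV}(g,P)+\mathrm{ov}(g-u,f)+\xi,$$

and the triangle inequality gives (5). Since $\sum_j|h_j|\le1$, Cauchy–Schwarz gives $\sum_j\sqrt{|h_j|}\le\sqrt k$. The running time follows from Lemma 2.2. ∎

**Lemma B.1.** *For any step sizes $\eta_h\in(0,1/4]$, with probability at least $1-\beta$, every $h\in\mathcal H$ satisfies*

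$$\sum_{t=1}^n\big[(1-2\eta_h)a_{t,h}-(1+2\eta_h)b_{t,h}\big]\le L/\eta_h. \tag{7}$$

*Proof.* Let $\Delta_{t,h}=\phi_{t,h}(X_t)-b_{t,h}\in[-1,1]$. All weights stay positive. By Lemma 2.2(1), $\sum_h\eta_hw_{t,h}\Delta_{t,h}\le0$, so the total weight never increases. In particular, $w_{n+1,h}\le M$ for every $h$.

Fix $h$ and drop it from the notation. The numbers $a_t$ and $b_t$ are determined by $X_1,\dots,X_{t-1}$. Conditionally on those samples, $\mathbb E\Delta_t=a_t-b_t$. Also $\mathbb E\Delta_t^2\le a_t+b_t$, because $\phi_t(X_t)$ and $b_t$ lie in $[0,1]$.

Let $D_t$ be the $t$-th summand in (7). Since $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$,

$$\mathbb E\Big[\frac1{1+\eta\Delta_t}\ \Big|\ X_1,\dots,X_{t-1}\Big]\le1-\eta(a_t-b_t)+2\eta^2(a_t+b_t)=1-\eta D_t\le e^{-\eta D_t}.$$

Iterating gives $\mathbb E\big[e^{\eta\sum_tD_t}/w_{n+1}\big]\le1$, and hence $\mathbb E\,e^{\eta\sum_tD_t}\le M$. By Markov's inequality, $\eta\sum_tD_t>L$ has probability at most $\beta/M$. A union bound over $h$ completes the proof. ∎

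## C Proofs of Theorem 3.2 and Lemma 3.3

*Proof of Theorem 3.2.* Build $\mathcal H$ from the first $n$ samples, and run Algorithm 1 on the remaining $n$. With probability at least $1-2\beta$, the conclusions of Lemma 3.3 and Theorem 3.1 both hold.

Take any $k$ and any $g=\sum_jp_j\mathbf 1_{C_j}\in\mathcal P_{k,m,r}$. Lemma 3.3 supplies pieces $h_j\le p_j\mathbf 1_{C_j}$. They have disjoint supports, and $\mathrm{ov}(g-\sum_jh_j,f)\le k\gamma$. This overlap is also at most $1$, so it is at most $\sqrt{k\gamma}$. By (5),

$$\mathrm{TV}(\hat q,P)\le2\,\mathrm{TV}(g,P)+\sqrt{k\gamma}+8\sqrt{kL/n}.$$

Both claims now follow from the bounds on $\gamma$ and on the size of the dictionary. ∎

*Proof of Lemma 3.3.* We use two standard facts.

- For a set system of VC dimension $V$, with probability at least $1-\beta$, every set that contains none of $n$ i.i.d. samples has probability $O((V\log n+\log(1/\beta))/n)$ [5].
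- An arrangement of $H\ge2$ hyperplanes in $\mathbb R^d$ has $O_d(H^d)$ cells and can be constructed in time $O_d(H^d\log H)$ [16]. Triangulating its bounded cells gives their volumes within the same time bound.

Let $S$ consist of the samples together with $0,e_1,\dots,e_d$. Call a closed halfspace *canonical* if its boundary contains $d$ affinely independent points of $S$.

**Approximating a cell from inside.** Consider a halfspace $\{\ell\ge0\}$. The affine functions that are nonnegative on $S\cap\{\ell\ge0\}$ and nonpositive on the rest of $S$ form a polyhedral cone in $\mathbb R^{d+1}$. This cone contains $\ell$, and it is pointed because $S$ affinely spans $\mathbb R^d$. Each extreme ray has $d$ linearly independent tight constraints, so it defines a canonical halfspace.

By Carathéodory's theorem, $\ell$ is a nonnegative combination of at most $d+1$ extreme rays $\ell_i$. Therefore

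$$S\cap\{\ell\ge0\}\ \subseteq\ \bigcap_i\{\ell_i\ge0\}\ \subseteq\ \{\ell\ge0\}.$$

Apply this to each facet of $C$. We obtain $C'\subseteq C$, an intersection of at most $m(d+1)$ canonical halfspaces, such that $C\setminus C'$ contains no sample. Boolean combinations of $m(d+2)$ halfspaces have VC dimension $O_{d,m}(1)$. So with probability at least $1-\beta$, simultaneously for all $C$,

$$P(C\setminus C')=O_{d,m}(\log(n/\beta)/n). \tag{8}$$

We include the zero function in $\mathcal H$. If $C'$ has empty interior, then $h=0$ suffices by (8).

**Approximating the polynomial.** Enumerate all bounded, full-dimensional intersections $C'$ of at most $m(d+1)$ canonical halfspaces. For each, find a simplex of maximum volume spanned by its vertices. Use affine coordinates in which this is the standard simplex, transforming densities by the Jacobian. In these coordinates $C'\subseteq[-1,1]^d$, since a vertex with a larger coordinate could be swapped in to increase the volume.

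All norms on polynomials of degree at most $r$ are equivalent. So if $p\ge0$ on $C'$ and $\int_{C'}p\le1$, the coefficients of $p$ are bounded by an integer $K_1=K_1(d,r)$. Round them to multiples of $1/n$. On each cube of the grid of side $1/n$, replace the rounded polynomial by its value at the center. On $[-1,1]^d$, these two steps change $p$ by at most $K_2/n$, for an integer $K_2=K_2(d,r)$.

Subtract $K_2/n$, take the positive part, and restrict to $C'$. The resulting function $h$ satisfies $p-2K_2/n\le h\le p$ on $C'$. Hence

$$\mathrm{ov}(p\mathbf 1_C-h,f)\le P(C\setminus C')+2^{d+1}K_2/n.$$

Let $\mathcal H$ contain these step functions for all cells $C'$ and all coefficient vectors with entries in $n^{-1}\mathbb Z\cap[-K_1,K_1]$. Take as atoms the bounded open cells in the arrangement of all canonical hyperplanes and all grid hyperplanes used. The numbers of pieces and atoms, and the construction time, are $n^{O_{d,m,r}(1)}$.

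**Boxes.** Take $C'$ to be the bounding box of $S\cap C$. Differences of two boxes have VC dimension $O(d)$, which gives the stated form of (8). For each full-dimensional box $C'$ whose faces lie at coordinates of points of $S$, include the constant pieces of mass $0,1/n,\dots,1$. Rounding the mass down loses at most $1/n$. The atoms are the cells of the coordinate grid of $S$. Thus $M\le(n+2)^{2d+1}$ and $N\le(n+1)^d$. ∎

## D Proof of Theorem 3.4

In this appendix, $K$ and all implied constants depend only on $d$, and $K$ may change from line to line. We may assume that $n$ exceeds a constant depending on $d$, since otherwise the error bound is trivial. Set

$$\delta=\big\lceil(n/\ln n)^{1/(d+4)}\big\rceil^{-1},\qquad R=\lceil\ln^2n\rceil,\qquad B=[-R,R]^{d+1}.$$

Write points of $\mathbb R^{d+1}$ as $z=(x,y)$, and call the direction of $y$ vertical.

Call a log-concave density $g$ *$A$-regular*, for $A\ge1$, if there is $x_0$ with $\|x_0\|\le A$ such that

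$$g(x)\le e^{A-\|x\|/A}\ \text{ for all }x,\qquad g(x)\ge e^{-A}\ \text{ whenever }\|x-x_0\|\le1/A. \tag{9}$$

We always take the upper semicontinuous version of $g$. There is $A_0=A_0(d)$ such that every log-concave density with mean zero and identity covariance is $A_0$-regular [20, 23].

**The dictionary in one coordinate system.** Triangulate $B$ by the Kuhn simplices of the grid $\delta\mathbb Z^{d+1}$. These have vertices

$$z,\quad z+\delta e_{\pi(1)},\quad z+\delta(e_{\pi(1)}+e_{\pi(2)}),\quad\dots,\quad z+\delta(1,\dots,1),$$

where $z$ is a grid point and $\pi$ is a permutation of the $d+1$ coordinates.

Take such a simplex $\sigma$. Take an affine function that is strictly decreasing in $y$ and whose values at the vertices of $\sigma$ lie in $\delta^2(\mathbb Z+\frac12)\cap[-1,1]$. Its zero set is the graph of an affine function $\ell$ on $\mathbb R^d$. Define the *patch*

$$u(x)=e^{-\ell(x)}\,\mathbf 1\{(x,\ell(x))\in\operatorname{int}\sigma\}.$$

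On each cube of the finer grid $\delta^3\mathbb Z^d$, let $u^\flat$ be the minimum of $u$ over the closed cube. The superlevel sets of $u$ are convex, so this minimum is attained at a vertex. Let $\mathcal H_0$ be the set of all functions $u^\flat$. Its size is $O(R^{d+1}\delta^{-(3d+5)})$.

**The algorithm.** From the first $n$ samples, take $J=\lceil4^{d+1}\ln(2n)\rceil$ disjoint groups of $d+1$ points. Each affinely independent group defines a coordinate system in which it spans the standard simplex. Let $\mathcal H$ contain a copy of $\mathcal H_0$ in each of these systems and in the original one, with pieces transformed as densities. The atoms are the bounded open cells in the arrangement of all the fine grids, each restricted to the hyperplanes that meet its copy of $[-R,R]^d$. Run Algorithm 1 on the remaining samples, with step sizes (3) and $\beta=1/(2n)$.

**Running time.** We have $M=O(JR^{d+1}\delta^{-(3d+5)})$ and $N=O((JR\delta^{-3})^d)$. So $MN\le n^{(6d+5)/(d+4)}(\log n)^{O(1)}$. This exponent is strictly less than $6$, and the total time is $O(n^7)$.

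**Error.** Fix $g\in\mathcal L_d$ with $\mathrm{TV}(g,P)\le\mathrm{opt}_{\mathcal L_d}+1/n$. If $\mathrm{TV}(g,P)>1/2$, there is nothing to prove. Otherwise Lemma D.1 shows that $g$ is $A$-regular in one of the coordinate systems, except with probability $(1-4^{-(d+1)})^J\le1/(2n)$. Insert the pieces from Lemma D.2 into (5). Since $L=O(\log n)$,

$$\mathrm{TV}(\hat q,P)\le2\,\mathrm{TV}(g,P)+K\delta^2+K\delta^{-d/2}\sqrt{\log n/n}.$$

Each of the last two terms is $O((\log n/n)^{2/(d+4)})$. ∎

**Lemma D.1.** *There is $A=A(d)$ with the following property. If $g\in\mathcal L_d$ and $\mathrm{TV}(g,P)\le1/2$, then with probability at least $4^{-(d+1)}$, a group of $d+1$ samples from $P$ defines coordinates in which $g$ is $A$-regular.*

*Proof.* The statement is affinely invariant, so assume that $g$ has mean zero and identity covariance. By (9), there are $R_0,\rho_0>0$ depending only on $d$ such that, for every hyperplane $H$, the set

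$$\{x:\|x\|\le R_0,\ \operatorname{dist}(x,H)\ge\rho_0\}$$

has $g$-probability at least $3/4$. Its $P$-probability is therefore at least $1/4$.

Reveal the samples $Y_0,\dots,Y_d$ in order. With probability at least $4^{-(d+1)}$, all have norm at most $R_0$, and each is at distance at least $\rho_0$ from the affine hull of its predecessors. The matrix with columns $Y_i-Y_0$ then has norm at most $2R_0\sqrt d$, and determinant at least $\rho_0^d$ in absolute value. So the change of coordinates and its inverse have coefficients bounded in terms of $d$. Such a change preserves (9), with a larger constant. ∎

**Lemma D.2.** *Let $g$ be $A$-regular, with $A=A(d)$. There are $h_1,\dots,h_k\in\mathcal H_0$ with disjoint supports such that*

$$\sum_jh_j\le g,\qquad\int\Big(g-\sum_jh_j\Big)\le K\delta^2,\qquad\sum_j\sqrt{|h_j|}\le K\delta^{-d/2}.$$

*Proof.* **Step 1: the gauge.** Let $E=\{(x,y):g(x)\ge e^{-y}\}$. This set is closed, convex and upward closed, and

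$$g(x)=\int\mathbf 1_E(x,y)\,e^{-y}\,dy.$$

By (9), $E$ contains the ball of radius $1/A$ around $z_0=(x_0,A+1)$, and $y\ge\|x\|/A-A$ on $E$. Hence, with $c=1/(A+1)$,

$$e^{-y}\le Ke^{-c\|z-z_0\|}\qquad\text{for all }z=(x,y)\in E. \tag{10}$$

Let $G(w)=\inf\{s>0:w\in s(E-z_0)\}$. This function is convex, positively homogeneous and $A$-Lipschitz, and $E=\{z:G(z-z_0)\le1\}$. Since $G(e_{d+1})=0$, subadditivity shows that $G$ is nonincreasing in the vertical direction.

**Step 2: interpolation.** At each grid point $z\in B$, let $\Gamma(z)$ be the smallest element of $\delta^2(\mathbb Z+\frac12)$ that is at least $G(z-z_0)-1$. Extend $\Gamma$ affinely to each Kuhn simplex. Then $\Gamma$ is continuous, and it is nonzero at every grid point. Every Kuhn simplex has a vertical edge, so $\Gamma$ is nonincreasing in $y$.

For $a\ge0$, define

$$\omega_a(w)=\frac12\sum_{v\in\{\pm1\}^{d+1}}\big(G(w+av)+G(w-av)-2G(w)\big).$$

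We claim that for $z\in B$ and $w=z-z_0$,

$$G(w)-1\ \le\ \Gamma(z)\ \le\ G(w)-1+\omega_\delta(w)+\delta^2. \tag{11}$$

The lower bound is Jensen's inequality. For the upper bound, subtract from $G$ a supporting affine function at $w$. The remainder is convex and nonnegative, and its values at the corners of $w+[-\delta,\delta]^{d+1}$ sum to $\omega_\delta(w)$. It is therefore at most $\omega_\delta(w)$ throughout this cube, and in particular at the vertices used to interpolate at $w$. Interpolation reproduces affine functions, and rounding adds at most $\delta^2$. This proves (11).

**Step 3: the patches.** Call a simplex *active* if $\Gamma$ vanishes somewhere on it and is strictly decreasing in $y$ there. An active simplex has vertices of both signs. Its vertex values therefore have magnitude at most $A\sqrt{d+1}\,\delta+\delta^2\le1$. So the restriction of $\Gamma$ to an active simplex $\sigma$ defines one of our patches, $u_\sigma$, with affine function $\ell_\sigma$.

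Suppose $u_\sigma(x)>0$. The nonincreasing function $\Gamma(x,\cdot)$ vanishes at $\ell_\sigma(x)$ and is strictly decreasing near that point, so it has no other zero. Distinct simplices have disjoint interiors, so the patches have disjoint supports. By (11), $(x,\ell_\sigma(x))\in E$, which means that $u_\sigma(x)\le g(x)$. Thus $\tilde g:=\sum_\sigma u_\sigma\le g$.

Now consider the zeros of $\Gamma$ that are not interior to an active simplex. Those on a facet form a set of dimension at most $d-1$, because $\Gamma$ does not vanish at vertices. Those in a simplex with zero vertical slope lie in a vertical hyperplane. Both kinds project to null sets in $\mathbb R^d$.

Also $\Gamma(x,-R)>0$, by (11) and $R>A$. Hence, for almost every $x\in[-R,R]^d$ such that $\Gamma(x,y)\le0$ for some $y$, some patch is positive at $x$. It follows that

$$\tilde g(x)\ge\int_{-R}^R\mathbf 1\{\Gamma(x,y)\le0\}\,e^{-y}\,dy\qquad\text{for almost every }x\in[-R,R]^d. \tag{12}$$

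**Step 4: the approximation error.** Let

$$W=\{w:G(w)\le1<G(w)+\omega_\delta(w)+\delta^2\}.$$

By (11), every $z\in E\cap B$ with $\Gamma(z)>0$ lies in $z_0+W$. Combining (10) and (12),

$$\int(g-\tilde g)\le K\int_{z\notin B}e^{-c\|z-z_0\|}\,dz+K I,\qquad\text{where } I=\int_We^{-c\|w\|}\,dw.$$

The first term is $O(e^{-cR/2})=O(1/n)=O(\delta^2)$.

To bound $I$, we average over dilations. By convexity, $\omega_a$ is nonnegative and nondecreasing in $a$. By homogeneity, $s\,\omega_\delta(w)=\omega_{s\delta}(sw)$. So for $s\in[1,2]$, every $w\in sW$ satisfies

$$G(w)\le s<G(w)+\omega_{2\delta}(w)+2\delta^2.$$

A change of variables gives $I\le\int_{sW}e^{-c\|w\|/2}\,dw$ for each such $s$. Integrating over $s\in[1,2]$ and applying Fubini's theorem,

$$I\le\int_{\mathbb R^{d+1}}e^{-c\|w\|/2}\big(\omega_{2\delta}(w)+2\delta^2\big)\,dw. \tag{13}$$

For a convex $A$-Lipschitz function $\psi$ on the line,

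$$\int_{\mathbb R}\big(\psi(\tau+a)+\psi(\tau-a)-2\psi(\tau)\big)\,d\tau=a^2\big(\psi'(+\infty)-\psi'(-\infty)\big)\le2Aa^2.$$

Apply this to each term of $\omega_{2\delta}$ along the lines parallel to $v$, with $a=2\delta\sqrt{d+1}$. On such a line, the weight in (13) is at most $e^{-c\|w_\perp\|/2}$, where $w_\perp$ is the component of $w$ orthogonal to $v$. This bound is integrable over $v^\perp$. Hence $I\le K\delta^2$, and $\int(g-\tilde g)\le K\delta^2$.

**Step 5: counting patches.** Consecutive vertices of a Kuhn simplex are joined by axis-parallel edges. So each active simplex contains an axis-parallel grid edge along which $\Gamma$ changes sign.

The grid points with $\Gamma<0$ are those in the convex set $\{z:G(z-z_0)\le1-\delta^2/2\}$. Each axis-parallel grid line therefore contains at most two such edges. For an integer $j\ge1$, only $O((j/\delta)^d)$ grid lines pass within distance $j+\sqrt{d+1}$ of $z_0$, and each edge belongs to $O(1)$ simplices. Thus $O((j/\delta)^d)$ active simplices lie within distance $j$ of $z_0$.

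Let $\mu_\sigma=\sup u_\sigma$. By (10), $\mu_\sigma\le Ke^{-c\operatorname{dist}(\sigma,z_0)}$. Summing over shells around $z_0$,

$$\sum_\sigma\big(\mu_\sigma+\sqrt{\mu_\sigma}\big)\le K\delta^{-d}\sum_{j\ge1}j^de^{-c(j-1)/2}\le K\delta^{-d}. \tag{14}$$

**Step 6: passing to step functions.** Take the functions $u_\sigma^\flat\le u_\sigma$ as the pieces $h_j$. Each is supported in a cube of side $\delta$, so $|u_\sigma^\flat|\le\delta^d\mu_\sigma$. By (14), $\sum_j\sqrt{|h_j|}\le K\delta^{-d/2}$.

For $s>0$, the set $\{u_\sigma>s\}$ is convex and lies in a cube of side $\delta$. Its surface area is therefore at most $2d\,\delta^{d-1}$. Every point of this set at which $u_\sigma^\flat\le s$ is within distance $\sqrt d\,\delta^3$ of its boundary. Such points have total volume at most $K\delta^{d+2}$.

Integrating over $s$ gives $\int(u_\sigma-u_\sigma^\flat)\le K\delta^{d+2}\mu_\sigma$. By (14), these losses sum to at most $K\delta^2$. Together with Steps 3 and 4, this proves the lemma. ∎

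## E Proof of Theorem 3.5

All densities in this proof, apart from the estimate, are supported on $[0,1]^d$. Let $s(x)=2x_1-1$ in the log-concave case, and $s(x)=\operatorname{sign}(2x_1-1)$ in the histogram case. Fix $\rho\in(0,1/2)$. For a uniformly random sign $\zeta$, the density $g=1+\zeta\rho s$ belongs to $\mathcal F$.

Divide the cube into $T$ regions according to which interval $[(i-1)/T,i/T)$ contains $|2x_1-1|$. Let $\xi(x)$ be constant on each region, with independent $\mathrm{Bernoulli}(\rho)$ values. Let $P$ have density

$$f=g-\zeta\xi s=1+\zeta(\rho-\xi)s.$$

This function is nonnegative. It gives each region mass $1/T$, because $s$ integrates to zero there. Moreover, $\mathbb E\,\mathrm{opt}_{\mathcal F}\le\frac\rho2\|s\|_1$.

With probability at least $1-n^2/T$, the $n$ samples fall in distinct regions. Condition on such a sample and on the estimator's internal randomness. Averaged over $\xi$, the likelihood equals $1$ for either sign. So $\zeta$ is still uniform, and on the unsampled regions $\xi$ is still Bernoulli and independent of $\zeta$. For $x$ in an unsampled region,

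$$\mathbb E|\hat q_n(x)-f(x)|\ \ge\ (1-2\rho)\,\mathbb E|\hat q_n(x)-g(x)|+\rho|s(x)|\ \ge\ (2-2\rho)\,\rho\,|s(x)|.$$

The first step applies the triangle inequality when $\xi(x)=1$. The second holds because the two possible values of $g(x)$ differ by $2\rho|s(x)|$.

The sampled regions have total volume at most $n/T$. Integrating and letting $T\to\infty$ gives

$$(1-\rho)\rho\|s\|_1\le\tfrac c2\,\rho\|s\|_1+\epsilon_n.$$

Letting $n\to\infty$ and then $\rho\to0$ yields $c\ge2$. ∎

## F Proof of Theorem 4.1

If $\sqrt{kL/n}\ge1/4$, the claim is trivial. So assume $\eta=\sqrt{kL/n}<1/4$, and work on the events of Lemmas 3.3 and B.1.

First consider any $h\in\mathcal H$ with $h\le(1-4\eta)f$. Then $(1+2\eta)h\le(1-2\eta)f$, so (7) gives

$$\sum_t\int\phi_{t,h}(h-q_t)\le L/\eta.$$

Lemma 2.2(2) with $u=h$ shows that the $t$-th term is at least $\int(h-q_t)_+$. By convexity,

$$\int(h-\hat q)_+\le\frac L{\eta n}. \tag{15}$$

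Now let $\theta=(1-\alpha)(1-4\eta)$ and $u_j=\theta p_j\mathbf 1_{C_j}$. Then $|u_j|\le1$ and $u_j\le(1-4\eta)f$. Lemma 3.3 gives pieces $h_j\le u_j$ with $\mathrm{ov}(u_j-h_j,f)\le\gamma$. Since $u_j\le f$, this says that $\int(u_j-h_j)\le\gamma$.

Put $u=\max_jh_j$. Then $u\le g$ and $|u|\ge\theta-k\gamma$. Also $(u-\hat q)_+\le\sum_j(h_j-\hat q)_+$. By (15),

$$\mathrm{ov}(g,\hat q)\ge\mathrm{ov}(u,\hat q)=|u|-\int(u-\hat q)_+\ge\theta-k\gamma-\frac{kL}{\eta n}.$$

Therefore $\mathrm{TV}(\hat q,g)\le\alpha+5\sqrt{kL/n}+k\gamma$. Total variation is at most $1$, so $k\gamma$ may be replaced by $\sqrt{k\gamma}$. The bounds on $L$ and $\gamma$ complete the proof. ∎
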